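\documentclass[acmsmall,nonacm]{acmart}
\usepackage{amsmath,bm,enumitem}
\usepackage{thmtools,thm-restate}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\sample}{\mathcal{S}}
\newcommand{\sd}{\mathsf{D}}
\newcommand{\rade}{\mathsf{R}}
\newcommand{\erade}{\hat{\rade}}
\newcommand{\vsigma}{{\bm{\sigma}}}
\newcommand{\silvan}{\textsc{SILVAN}}

\begin{document}

\title{One Summand at a Time: Proving Non-uniform Rademacher Bounds with Replacement and Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Monte-Carlo Rademacher averages certify, from the data, that many sample means are simultaneously accurate. The main theorem behind \silvan, the algorithm of Pellegrina and Vandin for approximating betweenness centralities, is a variance-dependent certificate of this kind. Its proof imports three concentration theorems from the entropy method, among them Bousquet's form of Talagrand's inequality. We give an elementary proof of the same statement, with the same constants, that imports none of them. We replace the summands of a random sum one at a time, and control each replacement with a few lines of convexity. The argument is complete in about two pages, and needs no entropy, logarithmic Sobolev inequality, or differential inequality. We also prove the sample size bound of \silvan\ in one paragraph, without its knapsack analysis.
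\end{abstract}

\keywords{Rademacher Averages, Concentration Inequalities, Betweenness Centrality}

\maketitle

\section{Introduction}

Many data mining algorithms estimate a large family of expectations from one random sample. The betweenness centrality of a node, for instance, is the probability that the node is internal to a random shortest path, so a single sample of paths yields estimates for the whole graph. To decide when to stop sampling, an algorithm needs a computable bound on its largest error. The constants in this bound matter, since they determine the number of samples.

Pellegrina and Vandin~\cite{silvan} base their algorithm \silvan\ on such a bound, which is their main result (Theorem~\ref{thm:main} below). The functions are split into classes, and the error in each class is bounded through its largest variance and its \emph{Monte-Carlo Empirical Rademacher Average} (MCERA). The proof in~\cite{silvan} has three links, each resting on a different theorem. A concentration inequality on the hypercube leads from the MCERA to the empirical Rademacher average. The concentration of self-bounding functions leads from there to the Rademacher complexity. Finally, symmetrization and Bousquet's inequality lead to the error. Almost all of the difficulty lies inside the three imported theorems.

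\paragraph{Our contributions}
We show that this machinery is not needed.
\begin{itemize}[leftmargin=8pt]
\item Our first contribution is a short \emph{replacement} argument that gives all three links (Section~\ref{sec:replacement}). It reduces each link to an inequality for one summand, and each of these follows from convexity. In particular, Bousquet's bound on the moment generating function, with its exact constants, takes one paragraph.
\item We obtain a self-contained proof of the main theorem of~\cite{silvan} at full strength (Section~\ref{sec:main}). The links are joined by the same union bound as in~\cite{silvan}; what is new is how they are proved. The only probabilistic inequalities we take for granted are those of Markov and Jensen.
\item Separately, we give a one-paragraph proof of the other principal result of~\cite{silvan}, its bound on the sufficient number of samples (Section~\ref{sec:samples}).
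\end{itemize}

\section{Related work}

We discuss first the earlier bounds based on the MCERA, then the known proofs of their ingredients, and last the ideas we borrow.

Estimating a Rademacher average from sampled signs goes back to Bartlett and Mendelson~\cite{bm}. Variance-dependent deviation bounds built on this estimate appear in MCRapper~\cite{mcrapper}, in BAVARIAN~\cite{bavarian}, and in the work of Pellegrina~\cite{pellegrina}. Like~\cite{silvan}, these works take Bousquet's inequality as given. Cruciani and Pellegrina~\cite{percis} extend the sample size bound of~\cite{silvan} to percolation centrality.

Talagrand's inequality for empirical processes~\cite{talagrand} was reproved by Ledoux~\cite{ledoux96} with the entropy method. Its constants were then improved by Massart~\cite{massart}, Rio~\cite{rio}, and Bousquet~\cite{bousquet}. Bousquet's proof combines the tensorization of entropy, a modified logarithmic Sobolev inequality, a dedicated calculus lemma, and the integration of a differential inequality (see~\cite[Ch.~12]{blm} or~\cite[Sect.~3.2.2]{lerasle}). Panchenko~\cite{panchenko} and Ledoux~\cite{ledoux19} give more accessible proofs of Talagrand's inequality, but not with the constants that Theorem~\ref{thm:main} requires. The other two ingredients of~\cite{silvan} come from the same theory: the self-bounding inequality of Boucheron, Lugosi, and Massart~\cite{blm00,blm03}, and the hypercube inequality~\cite[Thm.~5.3]{blm}. In contrast, we work at one fixed value of the exponential parameter, so there is no differential inequality to solve.

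Several of our ideas have precedents. Exchanging summands one at a time is Lindeberg's device~\cite{lindeberg}. The closest earlier method is the infimum-convolution approach of Maurey~\cite{maurey}, which also extends a one-coordinate exponential inequality to products by induction. Samson developed it for convex functions of Bernoulli variables~\cite{samson03} and for suprema of sums~\cite{samson07}. We use explicit substitutions in place of an infimum-convolution operator. Bounding an increment from below at the leave-one-out maximizer is a step of Bousquet's proof, and the second moment estimate~\eqref{eq:second} is the one behind the known variance bound for suprema~\cite[Ch.~11]{blm}. Klein and Rio~\cite{kleinrio} compensate a process to study its lower tail, as we do for the MCERA. We are not aware of an earlier proof that recovers Bousquet's bound by rescaling the summands one at a time. Finally, unequal failure probabilities for different nodes are used by Borassi and Natale~\cite{kadabra}.

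\section{Preliminaries}

This section fixes the notation and introduces our one auxiliary notion.

\subsection{Rademacher Averages}

We adopt the setting of~\cite{silvan}. The family $\F$ is nonempty and consists of functions from a finite set $\X$ to $[0,1]$. The sample $\sample=(s_1,\dots,s_m)$ consists of independent draws from a distribution $\gamma$ on $\X$. Independently of $\sample$, we draw a $c\times m$ matrix $\vsigma$ of independent uniform signs. The \emph{supremum deviation}, the MCERA, and the \emph{empirical wimpy variance} are
\begin{gather*}
\sd(\F,\sample)=\sup_{f\in\F}\Big|\frac1m\sum_{i=1}^m f(s_i)-\E_\gamma f\Big|,\\
\erade^c_m(\F,\sample,\vsigma)=\frac1c\sum_{r=1}^c\sup_{f\in\F}\frac1m\sum_{i=1}^m\vsigma_{r,i}f(s_i),
\qquad
w_\F(\sample)=\sup_{f\in\F}\frac1m\sum_{i=1}^m f(s_i)^2 .
\end{gather*}
Passing to the closure of $\F$ in $[0,1]^\X$ changes neither these suprema nor $\sup_f \mathrm{Var}(f)$, so we assume that $\F$ is compact. A \emph{vector} is a continuous function $u:\F\to\mathbb{R}$, and $\max u$ is its largest coordinate. (For finite $\F$, as in the application to graphs, this is just an element of $\mathbb{R}^\F$.) Squares and inequalities of vectors are coordinatewise, and numbers are identified with constant vectors. All our random variables take finitely many values.

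Define the vectors $a_i(f)=f(s_i)$, and let $\sigma_1,\dots,\sigma_m$ be one row of $\vsigma$. We work with the unnormalized quantities
\begin{gather*}
Z^{\pm}=\max\Big(\pm\sum_i(a_i-\E a_i)\Big),\qquad W=\max\sum_i a_i^2,\\
M=\max\sum_i\sigma_ia_i,\qquad T=\E[M\mid\sample],\qquad R=\E T .
\end{gather*}
Thus $m\,\sd(\F,\sample)=\max\{Z^+,Z^-\}$ and $W=m\,w_\F(\sample)$. The ratios $T/m$ and $R/m$ are the \emph{empirical Rademacher average} and the \emph{Rademacher complexity}. Both are nonnegative, since the signs are centered.

\subsection{Gain Functions}

The \emph{gain function} of a random vector $Y$ is the deterministic function
\[
\Phi(u)=\E\big[\max(Y+u)-\max Y\big].
\]
It measures how much the maximum grows, on average, when $u$ is added. We use three properties, each inherited from the maximum by taking expectations.
\begin{enumerate}[label=(G\arabic*)]
\item $\Phi$ is convex and $\Phi(0)=0$. Hence $\Phi(\lambda u)/\lambda$ is nondecreasing in $\lambda>0$.
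\item If $u\le u'+r$ for a number $r$, then $\Phi(u)\le\Phi(u')+r$.
\item $\Phi(u)\ge\E\,u(J)$, where $J=J(Y)$ is a coordinate at which $Y$ is largest.
\end{enumerate}

\section{Elementary Proofs of the Bounds of \silvan}

In Section~\ref{sec:replacement} we describe the replacement argument and the three estimates it yields. In Section~\ref{sec:main} we state the main theorem, and in Section~\ref{sec:samples} we turn to the number of samples. Full proofs are in the Appendix.

\subsection{Concentration via Replacement}
\label{sec:replacement}

We want to bound an \emph{exponential moment} of the maximum of one sum by the \emph{mean} of the maximum of a slightly different sum. The next lemma says that it suffices to do so for one summand, because the remaining summands act on it only through a gain function. The sign $\eta$ selects the upper or the lower tail, and $X_i$ is the part of the randomness that we observe.

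\begin{restatable}{lemma}{replacementlemma}
\label{lem:replace}
Let $(X_i,U_i,V_i)$, $1\le i\le m$, be independent triples, in which $U_i$ and $V_i$ are random vectors. Fix $\eta\in\{-1,1\}$ and $\beta\in\mathbb{R}$. Suppose that every $i$ and every gain function $\Phi$ satisfy
\begin{equation}
\ln\E\exp\big(\eta\,\E[\Phi(U_i)\mid X_i]\big)\le\eta\,\E\Phi(V_i)+\beta .
\tag{$*$}
\end{equation}
Then
\[
\ln\E\exp\Big(\eta\,\E\Big[\max\sum_iU_i\Bigm|X_1,\dots,X_m\Big]\Big)\le\eta\,\E\max\sum_iV_i+m\beta .
\]
\end{restatable}

The usual martingale argument corresponds to $V_i=U_i$. It must pay, in $\beta$, for the worst-case variance of each step. Our main observation is that this variance can be charged to the mean instead. In the cases of $Z^\pm$ and $T$, the troublesome part of the variance of a step is bounded by a multiple of its expected gain. By (G1), such a term is absorbed by \emph{rescaling} the summand. Once all the summands are rescaled, the common factor comes out of the maximum. For $M$ we subtract from each summand its square, which costs at most $\lambda^2W$ in total. With $\lambda>0$ and $\phi(\lambda)=e^\lambda-1-\lambda$, our choices are as follows, where $\xi_i=\pm(a_i-\E a_i)$ and $\nu$ bounds the variances.
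\[
\begin{array}{cccccc}
\text{tail} & \eta & X_i & U_i & V_i & \beta\\ \hline
\text{(a) upper, of } Z^\pm & 1 & s_i & \lambda\xi_i & (\lambda+2\phi(\lambda))\,\xi_i & \nu\phi(\lambda)\\
\text{(b) lower, of } T & -1 & s_i & \lambda\sigma_ia_i & (1-e^{-\lambda})\,\sigma_ia_i & 0\\
\text{(c) lower, of $M$ given $\sample$} & -1 & \sigma_i & \lambda\sigma_ia_i & U_i-U_i^2 & 0
\end{array}
\]

\begin{restatable}{proposition}{threebounds}
\label{prop:three}
Suppose that $\mathrm{Var}(f)\le\nu$ for all $f\in\F$, and let $Z$ be $Z^+$ or $Z^-$. For every $\lambda>0$:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\ln\E\,e^{\lambda(Z-\E Z)}\le(m\nu+2\E Z)\,\phi(\lambda)$;
\item $\ln\E\,e^{\lambda(R-T)}\le\lambda^2R/2$;
\item $\ln\E[e^{\lambda(T-M)}\mid\sample]\le\lambda^2W$.
\end{enumerate}
\end{restatable}

Part (a) is Bousquet's bound~\cite{bousquet}. Parts (b) and (c) take the place of the self-bounding and hypercube inequalities.

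\subsection{Non-uniform Bounds}
\label{sec:main}

Markov's inequality turns Proposition~\ref{prop:three} into the main theorem.

\begin{restatable}[Pellegrina and Vandin]{theorem}{maintheorem}
\label{thm:main}
Let $\F$ be the union of nonempty classes $\F_1,\dots,\F_t$, fixed before sampling, and suppose that $\mathrm{Var}(f)\le\nu_{\F_j}$ for all $f\in\F_j$. Given $\delta\in(0,1)$, put $L=\ln(4t/\delta)$ and
\begin{align*}
\tilde\rade_j&=\erade^c_m(\F_j,\sample,\vsigma)+\sqrt{\frac{4w_{\F_j}(\sample)L}{cm}},\\
\rade_j&=\tilde\rade_j+\frac Lm+\sqrt{\Big(\frac Lm\Big)^2+\frac{2L\tilde\rade_j}{m}},\\
\varepsilon_{\F_j}&=2\rade_j+\sqrt{\frac{2L(\nu_{\F_j}+4\rade_j)}{m}}+\frac{L}{3m}.
\end{align*}
Then the $t$ inequalities $\sd(\F_j,\sample)\le\varepsilon_{\F_j}$ hold simultaneously with probability at least $1-\delta$ over $\sample$ and $\vsigma$.
\end{restatable}

The hypotheses and constants are those of~\cite[Sect.~4.1]{silvan}. The finiteness of $\X$, assumed there too, is only a convenience. For finite $\F$, our proofs apply to any measurable domain, with bounded random vectors and with $J$ the first maximizing coordinate. Proposition~\ref{prop:three} then extends to countable $\F$ by bounded convergence, and the theorem follows from it in the same way.

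\subsection{Upper Bound to the Number of Samples}
\label{sec:samples}

\silvan\ also caps its sample size in advance, using a bound $\rho$ on the sum of all centralities. Write $g(x)=x(1-x)$ and $h(x)=(1+x)\ln(1+x)-x$.

\begin{restatable}[Pellegrina and Vandin]{theorem}{sampletheorem}
\label{thm:samples}
Let $\F=\{f_v\}$ be indexed by the nodes of a graph, and put $b(v)=\E_\gamma f_v$. Suppose that $\sum_vb(v)\le\rho$ and that every $f_v$ has variance at most $\hat\nu\in(0,1/4]$. Given $\varepsilon,\delta\in(0,1)$, let $\hat x=\min\{\hat x_1,\hat x_2\}$, where
\[
\hat x_1=\inf\Big\{x\in\Big[\tfrac12-\sqrt{\tfrac\varepsilon3-\tfrac{\varepsilon^2}9},\,\tfrac12\Big]: g(x)h\big(\tfrac{\varepsilon}{g(x)}\big)\le2\varepsilon^2\Big\},
\qquad
\hat x_2=\tfrac12-\sqrt{\tfrac14-\hat\nu}.
\]
Then $\Pr(\sd(\F,\sample)>\varepsilon)\le\delta$ whenever
\[
m\ge\sup_{0<x\le\hat x}\frac{\ln(2\rho/(x\delta))}{g(x)\,h(\varepsilon/g(x))}.
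\]
\end{restatable}

The proof in~\cite{silvan} maximizes a union bound over all admissible centralities. It relaxes a bounded knapsack problem and then locates the optimum. No optimization is needed: the condition on $m$ ensures directly that node $v$ fails with probability at most $\delta\,b(v)/\rho$, and these numbers sum to at most $\delta$.

\section{Conclusions}

We proved the non-uniform Rademacher bound of \silvan\ from first principles and with unchanged constants. One replacement lemma and three one-summand inequalities do the work of three theorems of the entropy method. We also reduced the sample size bound of \silvan\ to a weighted union bound.

Lemma~\ref{lem:replace} leaves the substitutes $V_i$ free, and we chose them to reproduce the known constants. A natural question is whether other choices give smaller confidence intervals, for example by treating two of the links in a single step.

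\begin{thebibliography}{99}

\bibitem{bm} P.~L. Bartlett and S. Mendelson. 2002. Rademacher and Gaussian complexities: Risk bounds and structural results. \emph{J. Mach. Learn. Res.} 3, 463--482.

\bibitem{kadabra} M. Borassi and E. Natale. 2019. KADABRA is an adaptive algorithm for betweenness via random approximation. \emph{ACM J. Exp. Algorithmics} 24, 1--35.

\bibitem{blm00} S. Boucheron, G. Lugosi, and P. Massart. 2000. A sharp concentration inequality with applications. \emph{Random Structures Algorithms} 16, 277--292.

\bibitem{blm03} S. Boucheron, G. Lugosi, and P. Massart. 2003. Concentration inequalities using the entropy method. \emph{Ann. Probab.} 31, 1583--1614.

\bibitem{blm} S. Boucheron, G. Lugosi, and P. Massart. 2013. \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press.

\bibitem{bousquet} O. Bousquet. 2002. A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math.} 334, 495--500.

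\bibitem{bavarian} C. Cousins, C. Wohlgemuth, and M. Riondato. 2021. Bavarian: Betweenness centrality approximation with variance-aware Rademacher averages. In \emph{Proc. KDD}, 196--206.

\bibitem{percis} A. Cruciani and L. Pellegrina. 2025. Fast percolation centrality approximation with importance sampling. arXiv:2509.11454.

\bibitem{kleinrio} T. Klein and E. Rio. 2005. Concentration around the mean for maxima of empirical processes. \emph{Ann. Probab.} 33, 1060--1077.

\bibitem{ledoux96} M. Ledoux. 1996. On Talagrand's deviation inequalities for product measures. \emph{ESAIM Probab. Statist.} 1, 63--87.

\bibitem{ledoux19} M. Ledoux. 2019. Four Talagrand inequalities under the same umbrella. arXiv:1909.00363.

\bibitem{lerasle} M. Lerasle. 2019. Lecture notes: Selected topics on robust statistical learning theory. arXiv:1908.10761.

\bibitem{lindeberg} J.~W. Lindeberg. 1922. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. \emph{Math. Z.} 15, 211--225.

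\bibitem{massart} P. Massart. 2000. About the constants in Talagrand's concentration inequalities for empirical processes. \emph{Ann. Probab.} 28, 863--884.

\bibitem{maurey} B. Maurey. 1991. Some deviation inequalities. \emph{Geom. Funct. Anal.} 1, 188--197.

\bibitem{panchenko} D. Panchenko. 2003. Symmetrization approach to concentration inequalities for empirical processes. \emph{Ann. Probab.} 31, 2068--2081.

\bibitem{pellegrina} L. Pellegrina. 2020. Sharper convergence bounds of Monte Carlo Rademacher averages through self-bounding functions. arXiv:2010.12103.

\bibitem{mcrapper} L. Pellegrina, C. Cousins, F. Vandin, and M. Riondato. 2020. MCRapper: Monte-Carlo Rademacher averages for poset families and approximate pattern mining. In \emph{Proc. KDD}, 2165--2174.

\bibitem{silvan} L. Pellegrina and F. Vandin. 2021. SILVAN: Estimating betweenness centralities with progressive sampling and non-uniform Rademacher bounds. arXiv:2106.03462.

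\bibitem{rio} E. Rio. 2002. Une in\'egalit\'e de Bennett pour les maxima de processus empiriques. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 38, 1053--1057.

\bibitem{samson03} P.-M. Samson. 2003. Concentration inequalities for convex functions on product spaces. In \emph{Stochastic Inequalities and Applications}. Birkh\"auser.

\bibitem{samson07} P.-M. Samson. 2007. Infimum-convolution description of concentration properties of product probability measures, with applications. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 43, 321--338.

\bibitem{talagrand} M. Talagrand. 1996. New concentration inequalities in product spaces. \emph{Invent. Math.} 126, 503--563.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proofs of Section~\ref{sec:replacement}}

\replacementlemma*

\begin{proof}
For $0\le k\le m$, let
\[
H_k=\E\big[\max(U_1+\dots+U_k+V_{k+1}+\dots+V_m)\bigm|X_1,\dots,X_k\big].
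\]
For $k\ge1$, fix the values of $X_1,\dots,X_{k-1}$, and let $\Phi$ be the gain function of $Y=\sum_{i<k}U_i+\sum_{i>k}V_i$ under its conditional law. The $k$-th triple is independent of $(Y,X_1,\dots,X_{k-1})$, so
\[
H_k-H_{k-1}=\E[\Phi(U_k)\mid X_k]-\E\Phi(V_k).
\]
By $(*)$, we get $\E[e^{\eta H_k}\mid X_1,\dots,X_{k-1}]\le e^{\eta H_{k-1}+\beta}$. Iterating gives $\E e^{\eta H_m}\le e^{\eta H_0+m\beta}$, which is the claim.
\end{proof}

\threebounds*

\begin{proof}
In each part we fix a gain function $\Phi$ and an index $i$, which we omit, and verify $(*)$.

\smallskip
\emph{(a)} Write $Z=\max\sum_i\xi_i$, where $\xi_i=\pm(a_i-\E a_i)$. Each coordinate of $\xi$ is at most $1$, and has mean $0$ and variance at most $\nu$. Put $\kappa=\lambda+2\phi(\lambda)\ge\lambda$, and take $\eta=1$ and $(X,U,V)=(s,\lambda\xi,\kappa\xi)$.

Let $x=\Phi(\lambda\xi)/\lambda$. By (G2) and (G3), we have $0\le1-x\le\E_J[1-\xi(J)]$, with $J$ independent of $\xi$. Squaring and using Jensen's inequality gives $\E(1-x)^2\le\E(1-\xi(J))^2\le1+\nu$, that is,
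\begin{equation}
\E x^2\le\nu+2\E x.
\label{eq:second}
\end{equation}
Since $x\le1$ and $\phi(z)/z^2=\int_0^1(1-r)e^{rz}\,dr$ increases with $z$, we have $e^{\lambda x}\le1+\lambda x+\phi(\lambda)x^2$. Using $\ln z\le z-1$, then~\eqref{eq:second}, and then (G1), we obtain
\[
\ln\E e^{\lambda x}\le\lambda\E x+\phi(\lambda)\E x^2\le\kappa\E x+\nu\phi(\lambda)\le\E\Phi(\kappa\xi)+\nu\phi(\lambda).
\]
This is $(*)$ with $\beta=\nu\phi(\lambda)$. Lemma~\ref{lem:replace} yields $\ln\E e^{\lambda Z}\le\kappa\E Z+m\nu\phi(\lambda)$, which is (a).

\smallskip
\emph{(b)} Put $\kappa=1-e^{-\lambda}\le\lambda$, and take $\eta=-1$ and $(X,U,V)=(s,\lambda\sigma a,\kappa\sigma a)$.

Let $x=\E[\Phi(\lambda\sigma a)\mid s]/\lambda$. By (G2) and (G3), $x$ lies in $[0,1]$, so $e^{-\lambda x}\le1-\kappa x$ by convexity. Together with (G1), this gives
\[
\ln\E e^{-\lambda x}\le-\kappa\E x\le-\E\Phi(\kappa\sigma a).
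\]
This is $(*)$ with $\beta=0$. Lemma~\ref{lem:replace} yields $\ln\E e^{-\lambda T}\le-\kappa R$, and (b) follows from $\lambda-\kappa\le\lambda^2/2$.

\smallskip
\emph{(c)} Fix $\sample$, and take $\eta=-1$, $X=\sigma$, $U=\lambda\sigma a$, and $V=U-U^2$.

Call the two equally likely values of $U$ $u$ and $-u$, in such a way that $\Phi(-u)=B$ and $\Phi(u)=B+2d$ with $d\ge0$. Let $\theta=\min\{d,1\}$, so that $d(1-\theta)=\theta(1-\theta)$. From $(u-\theta)^2\ge0$ we get $u-u^2\le(1-\theta)u+\theta(-u)+\theta^2$. Hence, by (G2) and (G1),
\[
\Phi(u-u^2)\le(1-\theta)(B+2d)+\theta B+\theta^2=B+2\theta-\theta^2 .
\]
Also $\Phi(-u-u^2)\le B$ by (G2). Averaging the two bounds gives $\E\Phi(V)\le B+\theta-\theta^2/2$. Since $d\ge\theta$ and $\cosh\theta\le e^{\theta^2/2}$,
\[
\E e^{-\Phi(U)}=e^{-B}\,\frac{1+e^{-2d}}2\le e^{-B-\theta}\cosh\theta\le e^{-\E\Phi(V)} .
\]
This is $(*)$ with $\beta=0$. As $\max\sum_iV_i\ge\lambda M-\lambda^2W$, Lemma~\ref{lem:replace} yields $\ln\E[e^{-\lambda M}\mid\sample]\le-\lambda T+\lambda^2W$, which is (c).
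\end{proof}

\subsection{Proofs of Section~\ref{sec:main}}

We use the standard Chernoff computation. Let $y,q\ge0$ and $L>0$, and suppose that $\ln\E e^{\lambda\Delta}\le y\lambda^2/(2(1-q\lambda))$ for all $\lambda>0$ with $q\lambda<1$. For $r>0$, Markov's inequality with $1/\lambda=q+r$ gives $\Pr(\Delta>y/(2r)+rL+qL)\le e^{-L}$. Choosing $r=\sqrt{y/(2L)}$, or letting $r\to0$ if $y=0$, we get
\begin{equation}
\Pr\big(\Delta>\sqrt{2yL}+qL\big)\le e^{-L}.
\label{eq:chernoff}
\end{equation}

\maintheorem*

\begin{proof}
Fix $j$, let $\nu=\nu_{\F_j}$, and define $Z^\pm,W,M,T,R$ for the class $\F_j$. If $(a_i')$ is an independent copy of $(a_i)$, then Jensen's inequality and the symmetry of $a_i-a_i'$ give the usual symmetrization bound
\[
\E Z^\pm\le\E\max\sum_i(a_i-a_i')=\E\max\sum_i\sigma_i(a_i-a_i')\le2R .
\]
Given $\sample$, the variable $\bar M=m\,\erade^c_m(\F_j,\sample,\vsigma)$ is the average of $c$ independent copies of $M$. Proposition~\ref{prop:three}(c), applied at $\lambda/c$, thus gives $\ln\E[e^{\lambda(T-\bar M)}\mid\sample]\le\lambda^2W/c$. Moreover, $\phi(\lambda)\le\lambda^2/(2(1-\lambda/3))$ for $0<\lambda<3$, because $k!\ge2\cdot3^{k-2}$ for $k\ge2$. By Proposition~\ref{prop:three} and~\eqref{eq:chernoff}, each of the four inequalities
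\begin{align*}
T&\le\bar M+\sqrt{4WL/c} &&(y=2W/c,\ q=0,\ \text{given }\sample),\\
R&\le T+\sqrt{2RL} &&(y=R,\ q=0),\\
Z^\pm&\le2R+\sqrt{2L(m\nu+4R)}+L/3 &&(y=m\nu+4R,\ q=1/3)
\end{align*}
fails with probability at most $e^{-L}=\delta/(4t)$.

Suppose that all four hold. The first gives $0\le T\le m\tilde\rade_j$; in particular, $\rade_j$ and $\varepsilon_{\F_j}$ are well defined. The second can be written as $(\sqrt R-\sqrt{L/2})^2\le T+L/2$, so
\[
R\le T+L+\sqrt{L^2+2LT}\le m\rade_j .
\]
The last two then give $Z^\pm\le m\varepsilon_{\F_j}$, that is, $\sd(\F_j,\sample)\le\varepsilon_{\F_j}$. A union bound over the $4t$ inequalities completes the proof.
\end{proof}

\subsection{Proofs of Section~\ref{sec:samples}}

Here, as in~\cite{silvan}, we use the classical inequalities of Bennett and Hoeffding for a single function~\cite[Ch.~2]{blm}. Let $f$ take values in $[0,1]$, and let $p$ be the probability that its sample mean differs from $\E_\gamma f$ by more than $\varepsilon$. Bennett's inequality states that $p\le2e^{-myh(\varepsilon/y)}$ for every positive $y\ge\mathrm{Var}(f)$, and Hoeffding's that $p\le2e^{-2m\varepsilon^2}$.

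\sampletheorem*

\begin{proof}
The set defining $\hat x_1$ is a compact subset of $(0,1/2]$, and it contains $1/2$ because $h(z)\le z^2/2$ for $z\ge0$. It therefore contains $\hat x_1$. Let $p_v$ be the probability that the sample mean of $f_v$ differs from $b(v)$ by more than $\varepsilon$. If $b(v)=0$, then $p_v=0$. Otherwise put $x=\min\{b(v),\hat x_1,\hat x_2\}\in(0,\hat x]$. Then
\[
p_v\le2\exp\big(-m\,g(x)h(\varepsilon/g(x))\big)\le\frac{\delta x}{\rho}\le\frac{\delta\,b(v)}{\rho}.
\]
Indeed, if $x=\hat x_1$, the first inequality follows from Hoeffding's. In the other two cases it is Bennett's, since $\mathrm{Var}(f_v)\le b(v)-b(v)^2=g(b(v))$ and $\mathrm{Var}(f_v)\le\hat\nu=g(\hat x_2)$. The second inequality is the hypothesis on $m$. Summing over $v$ gives $\sum_vp_v\le\delta$.
\end{proof}

\end{document}
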